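# The split feasibility problem for a sphere is solvable by iterated limits if and only if the operator is compact

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $A$ be a bounded linear operator between separable Hilbert spaces. We study the problem of finding a point $x$ of a closed convex set $C$ with $\|Ax\|=1$, where $A$ is known and $C$ is accessed through its projection. This is one of the simplest nonconvex prox-regular cases of the proximal split feasibility problem. If $A$ is compact, a conceptual algorithm converges strongly to a solution whenever one exists. If $A$ is not compact, every algorithm fails to converge, even weakly, to the solution of some problem with bounded $C$ and a unique solution. The same failure occurs for every finite or countably transfinite nesting of weak limits of algorithms, and with probability one under measurable randomization. Hence, for noncompact $A$, prox-regularity alone cannot guarantee even local convergence of any method. We also prove the impossibility result for Fourier phase retrieval in $L^2(\mathbb R^d)$, for every nonzero modulus, with a closed subspace as the constraint and a solution that is unique up to a constant phase.

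**MSC:** 49J53; 65K10; 90C26; 03E15

**Keywords:** proximal split feasibility problems; prox-regularity; strong convergence; solvability complexity index; phase retrieval

## 1 Introduction

Throughout, $H_1$ and $H_2$ are separable real Hilbert spaces and $A:H_1\to H_2$ is a bounded linear operator. Given closed sets $C\subset H_1$ and $Q\subset H_2$, the *split feasibility problem* asks for a point

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

For convex sets it goes back to Censor and Elfving [1]. Moudafi and Thakur [2] considered the more general problem

$$0\in\partial f(x),\qquad 0\in\partial_P g(Ax), \tag{1.2}$$

where $f$ is proper, convex and lower semicontinuous, $g$ may be nonconvex, and $\partial_P$ is the proximal subdifferential. The indicator functions $f=\delta_C$ and $g=\delta_Q$ give (1.1) with $C$ convex.

The convergence theorems of [2] concern weak convergence. Shehu, Cai and Iyiola [3] used Hundal's example [4] to show that the method of [2] need not converge in norm, and they proposed the following remedy.

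**Viscosity split proximal algorithm** For a contraction $r$ and a starting point $x_1$, let

$$x_{n+1}=\alpha_n r(x_n)+(1-\alpha_n)\operatorname{prox}_{\lambda_n\mu_n f}\bigl(x_n-\mu_nA^*(I-\operatorname{prox}_{\lambda_n g})Ax_n\bigr). \tag{1.3}$$

Here $\alpha_n\to0$, $\sum\alpha_n=\infty$, and $\mu_n$ is a self-adaptive step size with a relaxation factor $\rho_n$.

For convex $g$ and constant $\lambda_n$, strong convergence is the subject of [3, Theorem 3.1]. Theorem 4.4 of [3] asserts a local extension to nonconvex $g$. Its assumptions on the data are that $A$ is surjective and that $g$ is prox-bounded, and locally lower semicontinuous and prox-regular at the image of a solution. It also requires that $\sum\lambda_n<\infty$, that $\rho_n$ satisfies a bound along the iterates, and that $x_1$ is close to the solution. That statement needs a correction.

**Example 1.1** Let $H_1=H_2=\mathbb R$, $A=I$, $f=0$, $g(x)=x^2/2$ and $r\equiv1$. The choice $\rho_n=2$ is admissible in [3] and gives $\mu_n=1$. For $x_1\in(0,1)$ we get

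$$x_{n+1}=\alpha_n+\frac{1-\alpha_n}{1+\lambda_n}x_n,\qquad 0\le 1-x_{n+1}\le(1-\alpha_n)(1-x_n)+\lambda_n .$$

By [3, Lemma 2.2], $x_n\to1$, although the only solution is $0$. This scalar recursion also appears in Sulaver [5, Example 5.3].

The example only shows that the parameters were badly chosen. It leaves a more basic question open.

**Question** Is there any method that solves (1.2), at least locally, when $g$ is merely prox-regular? Does it help to allow weak convergence, random choices, or inner loops that are run to their limits?

We answer this for $g=\delta_S$, where $S$ is the unit sphere of $H_2$. This function is lower semicontinuous, bounded below, and prox-regular at every point of $S$. A method may use complete knowledge of $A$ and $g$, and it learns about $f$ by evaluating proximal mappings.

- If $A$ is compact, one strong limit suffices. The same holds with any closed set in place of $S$ (Corollary 3.2).
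- If $A$ is not compact, no countable nesting of weak limits suffices, even for $f=\delta_C$ with $C$ bounded and the solution unique (Theorem 4.2). Good starting points do not help (Corollary 4.4).

A surjection onto an infinite-dimensional space is never compact. So the second case covers every operator allowed in [3, Theorem 4.4] when $\dim H_2=\infty$. In the terminology of Hansen [6] and Ben-Artzi *et al.* [7], the solvability complexity index is at most one in the first case and infinite in the second. Section 5 treats phase retrieval, the application that motivates the nonconvex problem in [2, 3].

Earlier negative results are of a different kind. Hundal's example and its recent successors [8, 9] defeat particular methods on convex problems. Those problems can still be solved in norm by other methods [10]. Indeed, Neumann [11] showed that finding a fixed point of a nonexpansive self-map of the Hilbert ball has exactly the computational strength of one limit. For nonconvex sets in Euclidean space, alternating projections can fail to converge [12], but they converge locally under regularity and transversality assumptions [13]. The lower bounds of [14–16] apply to whole classes of algorithms, but they concern rates. We know of no earlier result that excludes all iterated limits for a feasibility problem.

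Several ideas in the proofs are borrowed. Placing new directions orthogonally to past queries is the resisting oracle technique of Nemirovsky and Yudin [14]. The absence of a Borel choice of branches in trees is classical [17, Sections 18 and 35], and non-Borel phenomena in convexity are well known; see, for example, Kaufman [18]. The algorithm of Section 3 adapts the Kuratowski–Ryll-Nardzewski selection argument [17, Section 12], in the spirit of Jayne and Rogers [19].

## 2 Preliminaries

Let $\mathcal F$ be the set of proper, convex, lower semicontinuous functions on $H_1$. The data $A$ and $g$ are fixed, and all maps below may depend on them.

A *strategy* chooses, for $n=1,2,\dots$, a query $(y_n,\lambda_n)\in H_1\times(0,\infty)$ as a function of the earlier answers. It then receives the answer $p_n=\operatorname{prox}_{\lambda_nf}y_n$. For $f=\delta_C$ this is $P_Cy_n$. An *algorithm* is a strategy together with iterates $x_n=\Phi_n(p_1,\dots,p_n)\in H_1$. No continuity, measurability or computability is required of these maps.

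**Definition 2.1** Let $\mathcal I$ be the $\sigma$-algebra on $\mathcal F$ generated by the sets

$$\{f:(p_1,\dots,p_n)\in B\}, \tag{2.1}$$

for all strategies, all $n$ and all subsets $B\subset H_1^n$. A *procedure* consists of a probability space $(\Omega,\Sigma,\mathbb P)$ and a $\Sigma\otimes\mathcal I$-measurable map $X:\Omega\times\mathcal F\to H_1$. Its output on $f$ is the random vector $X(f)$.

The next lemma shows how much this definition includes.

**Lemma 2.2** *Fix the probability space.*

(i) *Every iterate of an algorithm is a procedure.*

(ii) *If $X_1,X_2,\dots$ are procedures, so is every $H_1$-valued Borel function of $(X_n)_{n\ge1}$. In particular, so is their weak limit, taken to be $0$ where it does not exist.*

(iii) *If $X$ is a procedure and $\Lambda>0$ is $\Sigma\otimes\mathcal I$-measurable, then $\operatorname{prox}_{\Lambda f}X(f)$ is a procedure.*

(iv) *Every procedure is $\Sigma\otimes\mathcal I_0$-measurable, where $\mathcal I_0$ is generated by the sets (2.1) of some countable family of strategies.*

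*Proof* Part (i) and the first assertion of (ii) follow from the definition. A sequence converges weakly exactly when it is bounded and its coordinates in an orthonormal basis converge. These are Borel conditions, and the coordinates of the limit are Borel functions. This proves (ii).

The point $\operatorname{prox}_{\lambda f}y$ is $\mathcal I$-measurable in $f$ and continuous in $(y,\lambda)$. It is therefore jointly measurable, which gives (iii).

The union of the $\sigma$-algebras $\Sigma\otimes\mathcal I_0$ over all countable families is a $\sigma$-algebra, so it equals $\Sigma\otimes\mathcal I$. Apply this to the preimages of a countable base of $H_1$ to obtain (iv). □

Thus any iterated weak limit $\lim_{n_k}\cdots\lim_{n_1}x_{n_1,\dots,n_k}$ of iterates of algorithms is a procedure. By transfinite induction, the same holds for nestings of any countable height. Runs that stop after a problem-dependent number of queries are included, as eventually constant sequences. Randomized methods with Borel update rules are included too.

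Let $\mathrm{Seq}$ be the set of finite sequences of positive integers. We write $|s|$ for the length of $s$, $sj$ for $s$ followed by $j$, and $s\preceq t$ if $s$ is an initial segment of $t$. The first $k$ terms of a sequence $b$ are denoted by $b|k$.

A *tree* is a subset of $\mathrm{Seq}$ that contains the empty sequence $\emptyset$ and is closed under initial segments. A *branch* of a tree $T$ is a sequence $b\in\mathbb N^{\mathbb N}$ with $b|k\in T$ for all $k$. The trees form a compact metrizable space $\mathcal T\subset\{0,1\}^{\mathrm{Seq}}$.

We use two classical results.

**Lemma 2.3** (Lusin–Souslin [17, Theorem 13.7]) *Every Borel subset of a Polish space is the image of a closed subset of $\mathbb N^{\mathbb N}$ under a continuous injection.*

**Lemma 2.4** (Lyapunov; see [20]) *Let $\nu$ be a nonatomic probability measure, let $h_1,\dots,h_N\in L^1(\nu)$, and let $\pi_1,\dots,\pi_J\ge0$ have sum $1$. There is a measurable partition $B_1,\dots,B_J$ such that $\int_{B_j}h_l\,d\nu=\pi_j\int h_l\,d\nu$ for all $j$ and $l$.*

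The following diagonal lemma is a variant of the known fact that no Borel set separates the trees with one branch from the trees with none [17, Section 35]. The proof uses self-reference, as in Kleene's recursion theorem.

**Lemma 2.5** *For every Borel map $\kappa:\mathcal T\times\mathrm{Seq}\to\mathbb N$, there is a tree $T$ with exactly one branch $b$ such that*

$$b_{k+1}=\kappa(T,b|k)\quad\text{for every even }k\ge0 .$$

*Proof* Fix a bijection $\iota$ from the set of pairs $(\sigma,s)$, with $\sigma$ a finite binary sequence and $s\in\mathrm{Seq}$, onto $\mathbb N$. For $u\in\{0,1\}^{\mathbb N}$ put

$$T_u=\{s\in\mathrm{Seq}:\ u_{\iota(u|k,\,s|k)}=1\text{ for }1\le k\le|s|\}.$$

This is a tree, and it depends continuously on $u$. Hence the graph of $u\mapsto\kappa(T_u,\cdot)$ is a Borel subset of $\{0,1\}^{\mathbb N}\times\mathbb N^{\mathrm{Seq}}$. By Lemma 2.3, there are a closed set $Z\subset\mathbb N^{\mathbb N}$ and a continuous bijection $\zeta\mapsto(u^\zeta,\varphi^\zeta)$ from $Z$ onto this graph. In particular, $\zeta\mapsto u^\zeta$ is a bijection onto $\{0,1\}^{\mathbb N}$.

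Define $b^\zeta\in\mathbb N^{\mathbb N}$ recursively by

$$b^\zeta_{2j-1}=\varphi^\zeta\bigl(b^\zeta|(2j-2)\bigr),\qquad b^\zeta_{2j}=\zeta_j .$$

The map $\zeta\mapsto b^\zeta$ is continuous. The set $W=\{(u^\zeta,b^\zeta):\zeta\in Z\}$ is closed, because convergence of a sequence $b^{\zeta^{(n)}}$ forces $\zeta^{(n)}$ to converge in $Z$.

Now define $u^*\in\{0,1\}^{\mathbb N}$ by setting $u^*_{\iota(\sigma,s)}=1$ exactly when $(\sigma,s)=(u|k,b|k)$ for some $(u,b)\in W$ and some $k$. A sequence $b$ is a branch of $T_{u^*}$ exactly when every pair $(u^*|k,b|k)$ begins a member of $W$. Since $W$ is closed, this means that $(u^*,b)\in W$.

There is exactly one such $b$, namely $b^\zeta$ for the $\zeta$ with $u^\zeta=u^*$. For this $\zeta$ we have $\varphi^\zeta=\kappa(T_{u^*},\cdot)$. So $T=T_{u^*}$ has the required property. □

## 3 Strong convergence for compact operators

Let $D\subset H_1$ be the union of weakly compact sets $K_1,K_2,\dots$, and fix a dense sequence $(y_j)$ in $H_1$. For a closed convex set $G$ that meets $D$, define weakly compact sets $L_0(G)\supset L_1(G)\supset\cdots$ as follows. Let $L_0(G)$ be the first $K_j$ that meets $G$. For $k\ge1$, let $L_k(G)$ be the first of the sets

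$$L_{k-1}(G)\cap\overline B(y_j,2^{-k}),\qquad j=1,2,\dots,$$

that meets $G$.

**Selection algorithm** At step $n$, compute $p_n=\operatorname{prox}_fy_n$ and put

$$G_n=\{x:\langle y_j-p_j,x-p_j\rangle\le0\text{ for all }j\le n\}.$$

Let $x_n$ be the centre of the ball used to form $L_n(G_n)$. If $G_n$ misses $D$, let $x_n=0$.

**Theorem 3.1** *Let $D$ be a countable union of weakly compact sets. For every $f\in\mathcal F$ with $D\cap\operatorname{argmin}f\neq\emptyset$, the selection algorithm converges strongly to a point of $D\cap\operatorname{argmin}f$.*

*Proof* Put $C=\operatorname{argmin}f$. Since $\operatorname{prox}_f$ is firmly nonexpansive with fixed point set $C$, we have $C\subset G_n$ for all $n$. Suppose that $x$ lies in every $G_n$. Letting $y_j\to x$ along a subsequence gives $\|x-\operatorname{prox}_fx\|^2\le0$. Thus $\bigcap_nG_n=C$. The sets $G_n$ are decreasing and weakly closed, so a weakly compact set that misses $C$ also misses $G_n$ for all large $n$.

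We claim that, for each $k$, $L_k(G_n)=L_k(C)$ for all large $n$. By induction on $k$, we may assume that the two sets are chosen from the same list. Only finitely many members of the list precede $L_k(C)$. Each of them misses $C$, and hence eventually misses $G_n$. The set $L_k(C)$ meets every $G_n$. This proves the claim.

The sets $C\cap L_k(C)$ are nonempty, closed and nested, with diameter at most $2^{1-k}$ for $k\ge1$. They have a common point $z\in C\cap D$. For fixed $k\ge1$ and large $n$ we have $L_n(G_n)\subset L_k(C)$, and therefore

$$\|x_n-z\|\le2^{-n}+2^{1-k}.$$

It follows that $x_n\to z$. □

**Corollary 3.2** *Suppose that $A$ is compact and that $Q=\{u:0\in\partial_Pg(u)\}$ is closed. Then one algorithm converges strongly to a solution of (1.2) for every $f\in\mathcal F$ for which a solution exists.*

*Proof* The operator $A$ maps weakly convergent sequences to strongly convergent ones. So the sets $K_j=\{x:\|x\|\le j,\ Ax\in Q\}$ are weakly compact, and Theorem 3.1 applies to $D=A^{-1}(Q)$. □

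The algorithm has to decide whether certain known sets intersect, and we do not propose it for practical use. Its role is to show that the noncompactness assumption in the next section is necessary.

## 4 Failure of iterated limits for noncompact operators

List $\mathrm{Seq}$ as $t_0=\emptyset,t_1,t_2,\dots$ in order of nondecreasing sum of entries. Each sequence then comes after its proper initial segments. A *supply rule* is a way of choosing nonzero vectors $w_{t_0},w_{t_1},\dots$ in $H_1$, one after another, with two properties.

- **(R1)** For $n\ge1$, whatever the earlier choices were, $w_{t_n}$ can be chosen orthogonal to any prescribed finite set.
- **(R2)** Every resulting family satisfies $\inf_j\|w_{sj}\|>0$ for each $s\in\mathrm{Seq}$.

For such a family, put $v_s=\sum_{t\preceq s}w_t$.

In this section, $\operatorname{hull}$ means the closed convex hull. The next lemma and its proof also apply when $H_1$ is a complex Hilbert space regarded as a real one, $\operatorname{hull}$ means the closed complex span, and inner products and spans are complex. That version is used in Section 5.

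**Lemma 4.1** *Let a supply rule, a procedure $X$ and $\varepsilon\in(0,1)$ be given. There are an orthogonal family $(w_t)$ produced by the rule and a tree $T$ with exactly one branch $b$ such that the sets*

$$C=\operatorname{hull}\{v_s:s\in T\},\qquad N=\{z:|\langle z,w_{b|k}\rangle|=\|w_{b|k}\|^2\text{ for all }k\}$$

*satisfy*

$$\mathbb P\bigl(X(\delta_C)\in N\bigr)=0,\qquad \mathbb P\bigl(\operatorname{dist}(X(\delta_C),N)\ge(1-\varepsilon)\|w_{b|1}\|\bigr)\ge1-\varepsilon .$$

*Proof* Enumerate the strategies given by Lemma 2.2(iv). The proof has three steps.

*Step 1: a set $C^T$ for every tree $T$.* We choose vectors $w_{t_n}=w^T_{t_n}$ that depend only on $T\cap\{t_0,\dots,t_{n-1}\}$. Fix $w_\emptyset$ and put $F_0=\emptyset$. For $n\ge1$, let

$$C_n=\operatorname{hull}\{v_s:s\in T\cap\{t_0,\dots,t_{n-1}\}\}.$$

Run each of the first $n$ strategies for $n$ steps on $\delta_{C_n}$. Let $F_n$ consist of the query points of these runs, the members of $F_{n-1}$, and $w_{t_0},\dots,w_{t_{n-1}}$. By (R1), choose $w_{t_n}\perp F_n$, making one choice for each possible set $T\cap\{t_0,\dots,t_{n-1}\}$.

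This defines an orthogonal family $(w_t^T)_{t\in\mathrm{Seq}}$, and each map $T\mapsto w_t^T$ is locally constant. Put $C^T=\operatorname{hull}\{v_s:s\in T\}$.

*Step 2: finitely many answers depend on finitely many nodes.* Let $\Pi$ be the orthogonal projection onto the span of $F_n$. It fixes $w_{t_j}$ for $j<n$ and annihilates $w_{t_j}$ for $j\ge n$. Thus $\Pi v_s=v_{s'}$, where $s'$ is the longest initial segment of $s$ among $t_0,\dots,t_{n-1}$. Consequently,

$$\Pi(C^T)\subset C_n\subset C^T.$$

For $y\in F_n$ and $x\in C^T$, we obtain

$$\|y-x\|\ge\|y-\Pi x\|\ge\|y-P_{C_n}y\|.$$

Hence $P_{C^T}y=P_{C_n}y$ for all $y\in F_n$. By induction on the queries, each of the first $n$ strategies receives the same first $n$ answers on $C^T$ as on $C_n$. These answers therefore depend only on $T\cap\{t_0,\dots,t_{n-1}\}$.

It follows that every generator (2.1) of $\mathcal I_0$ has an open and closed preimage under $T\mapsto\delta_{C^T}$. So $(\omega,T)\mapsto X(\omega,\delta_{C^T})$ is measurable for the product of $\Sigma$ and the Borel $\sigma$-algebra of $\mathcal T$.

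*Step 3: diagonalization.* By Step 2 and Fubini's theorem, the function

$$\pi(T,t)=\mathbb P\bigl(|\langle X(\delta_{C^T}),w^T_t\rangle|>\varepsilon\|w^T_t\|^2\bigr)$$

is Borel in $T$. Fix $T$ and $s$. Bessel's inequality and (R2) show that

$$\langle X(\delta_{C^T}),w^T_{sj}\rangle/\|w^T_{sj}\|^2\to0\qquad(j\to\infty)$$

at every $\omega$. Hence $\pi(T,sj)\to0$, and

$$\kappa(T,s)=\min\{j:\pi(T,sj)\le\varepsilon/(|s|+1)\}$$

is a well-defined Borel map. Take $T$ and $b$ from Lemma 2.5, and let $C=C^T$. Then

$$\pi(T,b|k)\le\varepsilon/k\quad\text{for every odd }k. \tag{4.1}$$

The event $X(\delta_C)\in N$ is contained in each of the events measured in (4.1), so its probability is zero. The case $k=1$ shows that, with probability at least $1-\varepsilon$,

$$|\langle z-X(\delta_C),w_{b|1}\rangle|\ge(1-\varepsilon)\|w_{b|1}\|^2\quad\text{for all }z\in N .$$

The Cauchy–Schwarz inequality completes the proof. □

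**Theorem 4.2** *Suppose that $A$ is not compact. For every procedure $X$ and every $\varepsilon\in(0,1)$, there is a bounded closed convex set $C\subset H_1$ such that:*

(a) *exactly one point $z\in C$ satisfies $\|Az\|=1$;*

(b) *$X(\delta_C)\ne z$ with probability one;*

(c) *$\|X(\delta_C)-z\|\ge(1-\varepsilon)/\|A\|$ with probability at least $1-\varepsilon$.*

*Proof* By the spectral theorem for $A^*A$, there are an infinite-dimensional closed subspace $M$ and a constant $\gamma>0$ with $\|Ax\|\ge\gamma\|x\|$ on $M$. Choose numbers $a_k>0$ with

$$\sum_{k\ge0}a_k^2=1,\qquad a_1=1-\varepsilon/2 .$$

The supply rule is to take $w_t\in M$ with $\|Aw_t\|=a_{|t|}$ and with $w_t\perp A^*Aw_{t'}$ for every earlier $t'$. Property (R1) holds because $M$ is infinite-dimensional. Property (R2) follows from

$$a_{|t|}/\|A\|\le\|w_t\|\le a_{|t|}/\gamma. \tag{4.2}$$

Apply Lemma 4.1 with $\varepsilon/2$ to obtain $T$, $b$ and $C$. Both $(w_t)$ and $(Aw_t)$ are orthogonal families. By (4.2), $\|v_s\|\le1/\gamma$ for all $s$, so $C$ is bounded.

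Every $x\in C$ has an expansion $x=\sum_tc_tw_t$ with

$$c_\emptyset=1,\qquad c_t\ge0,\qquad c_t=0\ \ (t\notin T),\qquad \sum_jc_{sj}\le c_s\ \ (s\in\mathrm{Seq}). \tag{4.3}$$

Indeed, these conditions define a closed convex subset of the closed span of the $w_t$, and this subset contains $v_s$ for each $s\in T$. They imply that $\sum_{|t|=k}c_t\le1$ for every $k$. Therefore

$$\|Ax\|^2=\sum_{k\ge0}a_k^2\sum_{|t|=k}c_t^2\le\sum_{k\ge0}a_k^2=1 .$$

Equality holds exactly when, at each level $k$, one coefficient equals $1$ and the others vanish. By (4.3), the nodes with coefficient $1$ then form a branch of $T$, which must be $b$. Conversely, the point

$$z=\sum_{k\ge0}w_{b|k}=\lim_{k\to\infty}v_{b|k}$$

belongs to $C$ and satisfies $\|Az\|=1$. This proves (a).

Since $z\in N$, Lemma 4.1 gives (b). It also gives (c), because

$$(1-\varepsilon/2)\|w_{b|1}\|\ge(1-\varepsilon/2)^2/\|A\|\ge(1-\varepsilon)/\|A\|.\qquad\square$$

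For $A=I$, the bound in (c) is optimal, since the constant output $0$ has error exactly $1$. In the worst case, then, no procedure does better than one that makes no queries.

Corollary 3.2, Lemma 2.2 and Theorem 4.2 together give the characterization in the title.

**Corollary 4.3** *The following are equivalent:*

(i) *$A$ is compact.*

(ii) *For every closed $Q\subset H_2$, some algorithm converges strongly to a solution of (1.1) for every closed convex $C$ for which a solution exists.*

(iii) *For $Q=S$, some procedure returns the solution of (1.1) with positive probability for every bounded closed convex $C$ for which there is exactly one solution.*

We next rule out local convergence, even when the neighbourhood of convergence may depend on the problem.

**Corollary 4.4** *Suppose that $A$ is not compact, and assign an arbitrary algorithm to each starting point in $H_1$. Let $(q_j)$ be a dense sequence in $H_1$. There is a bounded closed convex set $C$ such that (1.1), with $Q=S$, has exactly one solution $z$, and the iterates do not converge weakly to $z$ from any of the starting points $q_j$.*

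*Proof* Take $\Omega=\mathbb N$ with $\mathbb P(\{j\})=2^{-j}$. Let $X(j,f)$ be the weak limit of the algorithm assigned to $q_j$, or $0$ if there is none. This is a procedure by Lemma 2.2. Theorem 4.2(b) gives a set $C$ with $X(j,\delta_C)\neq z$ for every $j$. □

**Remark 4.5** The lack of smoothness of $\delta_S$ plays no role. The critical points of the polynomial $g(u)=(\|u\|^2-1)^2$ form the set $S\cup\{0\}$, and $c_\emptyset=1$ in (4.3) shows that $0\notin A(C)$. So Theorem 4.2 and Corollary 4.4 also apply to (1.2) with this $g$.

**Remark 4.6** In our examples $A(C)$ touches $S$ from inside, so there is no conflict with convergence theorems that assume transversality. Small residuals are also easy to obtain: the projections of a dense sequence are dense in $C$, so they include points with $\|Ax\|$ arbitrarily close to $1$. What no procedure can do in general is approach the solution itself.

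## 5 Application to phase retrieval

Let $H_1=H_2=L^2(\mathbb R^d;\mathbb C)$, regarded as a real Hilbert space, and let $A$ be the unitary Fourier transform. For a nonzero $m\in L^2(\mathbb R^d)$ with $m\ge0$, put

$$Q_m=\{u:|u|=m\text{ almost everywhere}\}.$$

Problem (1.1) now asks for a signal in $C$ with Fourier modulus $m$. By scaling we may assume that $\|m\|=1$. We make no use of prox-regularity in this section. For this problem, the obstruction already occurs with linear constraints.

**Theorem 5.1** *Let $m\ge0$ with $\|m\|=1$. For every procedure $X$ and every $\varepsilon\in(0,1)$, there is a closed complex subspace $C\subset L^2(\mathbb R^d;\mathbb C)$ such that:*

(a) *the set $\Gamma=\{x\in C:Ax\in Q_m\}$ equals $\{\theta z:|\theta|=1\}$ for one function $z$;*

(b) *$X(\delta_C)\notin\Gamma$ with probability one;*

(c) *$\operatorname{dist}(X(\delta_C),\Gamma)\ge1-\varepsilon$ with probability at least $1-\varepsilon$.*

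*Proof* Let $\nu$ be the measure with density $m^2$. It is a nonatomic probability measure, and all references to means, laws and independence below are to $\nu$. The map $U\phi=A^{-1}(m\phi)$ is a complex-linear isometry from $L^2(\nu)$ into $H_1$. Moreover, $AU\phi\in Q_m$ exactly when $|\phi|=1$ $\nu$-almost everywhere.

*Step 1: the supply rule.* Fix $\beta\in(0,1)$. Consider the law that gives the four values

$$0,\qquad1-\beta,\qquad\mathrm i-\beta,\qquad-\mathrm i-\beta$$

the respective probabilities

$$\beta,\qquad\beta(1-\beta),\qquad\tfrac12(1-\beta)^2,\qquad\tfrac12(1-\beta)^2 .$$

Its mean is $0$ and its second absolute moment is $(1-\beta)(1-\beta^2)$.

Choose a set $E_\emptyset$ with $\nu(E_\emptyset)=1-\beta$. Let $\psi_\emptyset$ equal $\beta$ on $E_\emptyset$ and $1$ elsewhere. At a node $t=sj$, choose a function $\xi_t$ with the above law, independent of the finite algebra generated by $E_\emptyset$ and the earlier functions $\xi_{t'}$. Put

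$$\psi_t=\mathbf 1_{E_s}\xi_t,\qquad E_t=E_s\cap\{\xi_t=0\}.$$

For every node $t$, let $w_t=U\psi_t$.

To verify (R1), let $F\subset H_1$ be finite. Apply Lemma 2.4, with the four probabilities above, to the indicators of the atoms of the finite algebra and to the real and imaginary parts of $\mathbf 1_{E_s}\overline{U^*y}$ for $y\in F$. Let $\xi_t$ take its four values on the four resulting sets. It has the required law and independence. Since its mean is zero,

$$\langle w_t,y\rangle=\int\xi_t\mathbf 1_{E_s}\overline{U^*y}\,d\nu=0\qquad(y\in F).$$

Property (R2) follows from

$$\|w_t\|^2=(1-\beta)^2(1-\beta^2)\beta^{|t|-1}\qquad(t\neq\emptyset).$$

Take $\beta$ so small that $\|w_t\|\ge1-\varepsilon/2$ when $|t|=1$. Apply the complex version of Lemma 4.1 with $\varepsilon/2$. It gives a tree $T$ with one branch $b$, and $C$ is the closed span of $\{w_t:t\in T\}$.

*Step 2: the branch gives a solution.* The sum $\sum_{k=0}^n\psi_{b|k}$ equals $\beta$ on $E_{b|n}$ and takes values in $\{1,\mathrm i,-\mathrm i\}$ elsewhere. Since $\nu(E_{b|n})\to0$, the function $z=\sum_{k\ge0}w_{b|k}$ belongs to $\Gamma$. So does $\theta z$ whenever $|\theta|=1$.

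*Step 3: there are no other solutions.* Suppose that $\phi=\sum_tc_t\psi_t$ has modulus one, where $c_t=0$ for $t\notin T$. Outside $E_\emptyset$ we have $\phi=c_\emptyset$. After multiplying by a unimodular constant, we may therefore assume that $c_\emptyset=1$. For $t\ne\emptyset$ and $s\in\mathrm{Seq}$, define

$$Y_t=\sum_{q\succeq t}c_q\,\xi_q\prod_{t\preceq q'\prec q}\mathbf 1_{\{\xi_{q'}=0\}},\qquad R_s=\sum_jY_{sj}.$$

These are orthogonal series. They converge in $L^2(\nu)$, because for $t=sj$ the term indexed by $q$ has squared norm $|c_q|^2\|\psi_q\|^2/\nu(E_s)$. The functions $Y_{s1},Y_{s2},\dots$ are independent and have mean zero. Also,

$$Y_t=c_t\xi_t+\mathbf 1_{\{\xi_t=0\}}R_t,\qquad R_t\text{ is independent of }\xi_t. \tag{5.1}$$

We first show that if $Y_t\neq0$, then the support of its law has at least three points. Choose $q\succeq t$ with $c_q\ne0$. By (5.1), $Y_q$ takes three distinct values with positive probability. Adding an independent variable preserves the property of having at least three support points. So the property passes from $Y_{sj}$ to $R_s$, and by (5.1) from $R_s$ to $Y_s$ when $s\neq\emptyset$. Moving from $q$ back to $t$ proves the assertion.

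Now suppose that a node $s$ satisfies

$$|\beta+R_s|=1\quad\text{almost everywhere}. \tag{5.2}$$

This is true for $s=\emptyset$, because $\phi=\beta+R_\emptyset$ on $E_\emptyset$ and $R_\emptyset$ is independent of $E_\emptyset$.

Since $\beta<1$, there is a child $t=sj$ with $Y_t\ne0$. The function $R_s-Y_t$ is independent of $Y_t$. Hence, for each point $\rho$ in the support of its law, the support of the law of $Y_t$ lies on the circle of radius one centred at $-\beta-\rho$. Three distinct points lie on at most one circle. Thus $R_s-Y_t$ is constant, and it is zero because its mean is zero. By orthogonality, $c_q=0$ whenever $q\succeq sj'$ with $j'\ne j$.

We now have $|\beta+Y_t|=1$. On the set where $\xi_t\ne0$, this gives

$$|\beta(1-c_t)+c_t\eta|=1\qquad\text{for }\eta=1,\ \mathrm i,\ -\mathrm i .$$

In particular $c_t\ne0$. The three distinct points $\beta(1-c_t)+c_t\eta$ lie both on the unit circle and on a circle centred at $\beta(1-c_t)$. The two centres must coincide, so $c_t=1$. On the set where $\xi_t=0$, (5.1) and independence show that (5.2) holds with $t$ in place of $s$.

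By induction, the coefficients equal $1$ along an infinite path and vanish elsewhere. This path lies in $T$, so it is $b$, and $U\phi=z$. This proves (a).

Finally, $\Gamma$ is contained in the set $N$ of Lemma 4.1, and $(1-\varepsilon/2)\|w_{b|1}\|\ge1-\varepsilon$. Parts (b) and (c) follow. □

Again the bound in (c) is optimal, because the output $0$ is at distance $1$ from every solution.

**Remark 5.2** Two familiar versions of phase retrieval fall under Theorem 3.1 instead.

For periodic signals, the modulus constraint is $\{u\in\ell_2:|u_k|=m_k\text{ for all }k\}$. This set is norm compact, and so is its preimage under the Fourier series map.

For signals supported in a fixed bounded measurable set $K$, weak convergence implies pointwise convergence of the Fourier transforms. Hence $L^2(K)\cap A^{-1}(Q_m)$ is weakly compact.

In both cases, one strongly convergent algorithm handles every consistent closed convex constraint. Theorem 5.1 shows that without some restriction of this kind, no countable nesting of limits handles even all linear constraints.

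## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Moudafi, A, Thakur, BS: Solving proximal split feasibility problems without prior knowledge of operator norms. Optim. Lett. **8**, 2099-2110 (2014)
3. Shehu, Y, Cai, G, Iyiola, OS: Iterative approximation of solutions for proximal split feasibility problems. Fixed Point Theory Appl. **2015**, Article ID 123 (2015)
4. Hundal, H: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
5. Sulaver, E: Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454 (2026)
6. Hansen, AC: On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators. J. Am. Math. Soc. **24**, 81-124 (2011)
7. Ben-Artzi, J, Colbrook, MJ, Hansen, AC, Nevanlinna, O, Seidel, M: Computing spectra: on the solvability complexity index hierarchy and towers of algorithms. arXiv:1508.03280
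8. Bauschke, HH, Tung, TT: FISTA converges only weakly. arXiv:2612.10287 (2026)
9. Bùi, MN, Luo, H, Wang, X: The Douglas–Rachford algorithm for normal cones converges only weakly. arXiv:2610.26147 (2026)
10. Bauschke, HH, Combettes, PL: A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces. Math. Oper. Res. **26**, 248-264 (2001)
11. Neumann, E: Computational problems in metric fixed point theory and their Weihrauch degrees. Log. Methods Comput. Sci. **11**(4) (2015). arXiv:1506.05127
12. Bauschke, HH, Noll, D: On cluster points of alternating projections. Serdica Math. J. **39**, 355-364 (2013)
13. Lewis, AS, Luke, DR, Malick, J: Local linear convergence for alternating and averaged nonconvex projections. Found. Comput. Math. **9**, 485-513 (2009)
14. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
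15. Carmon, Y, Duchi, JC, Hinder, O, Sidford, A: Lower bounds for finding stationary points I. Math. Program. **184**, 71-120 (2020)
16. Hinder, O, Jiang, Y: Asymptotic lower bounds for continuous optimization. arXiv:2609.34303 (2026)
17. Kechris, AS: Classical Descriptive Set Theory. Springer, New York (1995)
18. Kaufman, R: Topics on analytic sets. Fundam. Math. **139**, 215-229 (1991)
19. Jayne, JE, Rogers, CA: Borel selectors for upper semi-continuous set-valued maps. Acta Math. **155**, 41-79 (1985)
20. Dvoretzky, A, Wald, A, Wolfowitz, J: Relations among certain ranges of vector measures. Pac. J. Math. **1**, 59-74 (1951)
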